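\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[theorem]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ESD}{\mathrm{ESD}}
\newcommand{\Sens}{\mathrm{Sens}}
\newcommand{\dir}{\mathrm{dir}}
\DeclareMathOperator{\sign}{sign}

\title{The Limits of ESD: A Doubly Exponential Lower Bound for\\ Fixed-Order Rank Losses in Multiclass Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Expected Squared Difference (ESD) is a calibration loss that needs no bins or bandwidth, because it takes its thresholds from the predictions in the batch. It examines one confidence score at a time. We determine how far this mechanism extends to calibration of the whole vector of $C$ class probabilities. We study all \emph{rank losses of order $m$}: sums of multilinear forms in the residuals of $m$ samples, with coefficients that depend only on classwise comparisons between the predictions. ESD for a fixed class has order three. We measure a loss by its worst-case signal-to-noise ratio over distributions with a Lipschitz residual function and calibration error at least a fixed $\eps\le 1/8$. We prove that (1) at order three the best ratio is zero for every $C\ge3$, (2) at each fixed order $m\ge4$ it is doubly exponentially small, $2^{-2^{\Theta(C)}}$, whereas a binned loss of order two attains $2^{-O(C)}$, and (3) the order that a rank loss needs to reach $2^{-O(C)}$ is $\log_2C-\Theta(\log\log C)$. An explicit extension of ESD gives the positive half of (2) and (3).
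\end{abstract}

\section{Introduction}

A classifier is calibrated if, given its predicted probability vector, the label is distributed according to that vector. One way to encourage this is to add a calibration loss to the training objective. Such a loss has to decide which predictions are close enough to be pooled, and most losses do so through a bin width or a kernel bandwidth \citep{mmce,widmann}.

\citet{esd} avoid this choice. Their Expected Squared Difference (ESD) sums the residuals of the predictions that lie below another prediction, and squares the sum. It has no internal parameter, it vanishes exactly when the chosen confidence score is calibrated, and three samples give an unbiased estimate of it. However, calibrating one score at a time does not calibrate the probability vector \citep{vaicenavicius}. It is natural to ask whether some better combination of residuals and comparisons can do so, and at what cost.

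We answer this question for all losses that are built in this way, which we call rank losses (Section~\ref{sec:rank}). The number $m$ of samples that the loss couples is its order. Let $S_m$ be the best signal-to-noise ratio that a rank loss of order $m$ can guarantee over $C$-class distributions with a $1$-Lipschitz residual function and calibration error at least a fixed $\eps\le1/8$. Our results are the following.

\begin{itemize}
\item We prove a lower bound that applies to every rank loss. For $C\ge3$ we have $S_3=0$. For each fixed $m\ge4$ we have $S_m\le2^{-2^{\Omega(C)}}$. For example, $S_4\le2^{-3\cdot10^{13}}$ when $C=100$. Averaging the loss over a larger batch does not bring the ratio to a constant until the batch itself is doubly exponentially large.

\item We construct a rank loss of each order $m\ge4$ that vanishes exactly on calibrated distributions and shows $S_m\ge2^{-O(C)}\,2^{-2^{1+32C/2^m}}$. Hence the double exponential is the true growth rate at every fixed order $m\ge4$.

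\item We locate the order at which the second exponential disappears. Order $\log_2C-\log_2\log_2C+5$ gives $S_m\ge2^{-O(C)}$, the rate available to losses with no rank restriction. At order $\log_2C-3\log_2\log_2C$ or less, $\log(1/S_m)$ still exceeds every polynomial in $C$.
\end{itemize}

\section{Related Work}

\textbf{Calibration losses.} ESD grew out of the Kolmogorov--Smirnov calibration error of \citet{ks}. The closest later work we know is rankECE \citep{rankece}, which multiplies the residuals of predictions that are neighbours in sorted order. It is a rank loss for binary labels, and it characterizes calibration with four or more samples. For the whole probability vector, kernel losses of order two characterize calibration \citep{widmann}, and binned losses give minimax optimal tests under smoothness \citep{tcal}. Both use the numerical values of the predictions. A cost that is singly exponential in $C$ is known to be unavoidable \citep{tcal,ghr}. We know of no earlier result on the additional cost of using comparisons.

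\textbf{Multivariate rank statistics.} Thresholds taken from the sample go back to the independence statistic of \citet{hoeffdingD}, which can miss singular alternatives \citep{yanagimoto}. The classical remedy draws each coordinate of the threshold from a different sample \citep{bkr}, so its order grows linearly with the dimension \citep{weihs}. Our loss draws its thresholds from logarithmically many samples. \citet[Example 4.12]{weihs} use parity to defeat one particular rank statistic, and parity is also one ingredient of our example.

\textbf{Boxes and order dimension.} By a theorem attributed to de Bruijn, among any $2^{2^{C-1}}+1$ points of $\R^C$, one lies in the closed box spanned by two others \citep[see][Section 1.3]{palvolgyi}. Versions with $k$ other points belong to the theory of order dimension. Our Lemma~\ref{lem:tree} is the lexicographic construction of Hajnal and Spencer \citep{spencer}, and Lemma~\ref{lem:family} contains standard bounds on independent families \citep{kleitman}. We reprove both for completeness. Lemma~\ref{lem:capture} adapts the counting ideas behind the converse bounds \citep{spencer,kierstead} to probability measures and small boxes. What we add is the proof that these objects govern the sensitivity of all rank losses.

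\section{Problem Setup}

\subsection{Calibration Error and Sensitivity}

Let $\Delta\subset\R^C$ be the probability simplex, with $C\ge2$. Let $P$ be the joint law of a prediction $Z\in\Delta$ and a one-hot label $Y$, and let $\mu$ be the law of $Z$. We write $[n]=\{1,\dots,n\}$ and use $I(\cdot)$ for indicators. Define
\[
R=Y-Z,\qquad r(z)=\E[R\mid Z=z],\qquad \nu(B)=\E[R\,I(Z\in B)].
\]
We call $P$ \emph{calibrated} if $r(Z)=0$ almost surely. For $0<\eps\le1/8$, let $\cP(C,\eps)$ be the set of laws for which some version of $r$ satisfies
\begin{equation}\label{eq:class}
\E\|r(Z)\|_1\ge\eps,\qquad \|r(z)-r(z')\|_\infty\le\|z-z'\|_\infty\quad\text{for all }z,z'\in\operatorname{supp}\mu .
\end{equation}

A \emph{loss of order $m$} is a measurable real function $h$ of $m$ i.i.d.\ samples $(Z_j,Y_j)$ whose mean is zero under every calibrated law. Let $P^0$ be the calibrated law that has the same $\mu$ as $P$. Define
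\[
\sigma_P(h)=\big(\E_{P^0}h^2\big)^{1/2},\qquad \Sens(h,P)=\frac{|\E_Ph|}{\sigma_P(h)},
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. This \emph{sensitivity} compares the signal with the noise that the same predictions would produce if they were calibrated. It does not change when $h$ is rescaled. An average of independent copies of $h$ needs $\Sens^{-2}$ terms before its signal reaches one such standard deviation.

\subsection{Rank Losses}\label{sec:rank}

The \emph{rank pattern} of $m$ predictions is $\pi=\big(\sign(Z_{i,c}-Z_{j,c})\big)_{i,j\in[m],\,c\in[C]}$. A \emph{rank loss of order $m$} is a function
\begin{equation}\label{eq:rank}
h=\sum_{\emptyset\ne J\subseteq[m]}K_J(\pi)\big[(R_j)_{j\in J}\big],
\end{equation}
where each $K_J(\pi)$ is an arbitrary multilinear form in $|J|$ vectors of $\R^C$. Given the predictions, the labels are independent, so
\begin{equation}\label{eq:cond}
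\E_P[h\mid Z_1,\dots,Z_m]=\sum_{J\ne\emptyset}K_J(\pi)\big[(r(Z_j))_{j\in J}\big].
\end{equation}
In particular $h$ has mean zero under calibration. We assume neither symmetry nor a nonnegative mean. Some restriction on the use of the residuals is needed for ``rank-based'' to mean anything, since $R$ determines $Z$ in the interior of $\Delta$. Multilinearity is the form that ESD has: for a class $c$, the estimator of \citet{esd} is the average over ordered triples of distinct samples of
\[
R_{1,c}\,R_{2,c}\,I(Z_{1,c}\le Z_{3,c})\,I(Z_{2,c}\le Z_{3,c}).
\]
Their top-label loss applies the same formula after reducing the data to a binary problem. The quantity we study is
\[
S_m=S_m(C,\eps)=\sup_{h\text{ a rank loss of order }m}\ \ \inf_{P\in\cP(C,\eps)}\Sens(h,P).
\]
It is nondecreasing in $m$, since a loss may ignore some of its samples.

\section{Lower Bounds for Rank Losses}

Suppose that one prediction can be moved, without changing any comparison, to an equally likely point with the opposite value of $r$. Then every term of Eq.~\eqref{eq:cond} that contains its residual cancels. We build a distribution in which, outside a very rare event, at most one of the $m$ samples lacks such a move.

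Call $\tau_1,\dots,\tau_D\in\{\pm1\}^d$ a \emph{$k$-independent family} if for every $T\subseteq[D]$ with $|T|\le k$ and all signs $(e_t)_{t\in T}$, there is a coordinate $c$ such that $\tau_{t,c}=e_t$ for all $t\in T$.

\begin{theorem}\label{thm:lower}
Let $C\ge4$, $m\ge4$ and $d=\lfloor C/2\rfloor$. Suppose that $\{\pm1\}^d$ contains an $(m-2)$-independent family of size $D$. Then for every rank loss $h$ of order $m$ there is $P\in\cP(C,1/8)$ with
\[
|\E_Ph|\le2^{\,m-D/2}\,\sigma_P(h).
\]
One can take $D=\big\lfloor\frac12\exp\big(\frac{d}{(m-2)2^{m-2}}\big)\big\rfloor$. For $m=4$ one can take $D=\binom{d-1}{\lfloor d/2\rfloor-1}$.
\end{theorem}

\begin{proof}
\emph{The predictions.} Lemma~\ref{lem:tree} below, with $k=m-2$, provides points $u(b)\in[\frac14,\frac12]^d$ indexed by $b\in\{\pm1\}^D$. Draw $b\in\{\pm1\}^D$ and $s\in\{\pm1\}^d$ uniformly and independently, and set
\begin{equation}\label{eq:embed}
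x_c=s_c\,u_c(b),\qquad Z_{2c-1}=\frac{1+x_c}{2d},\qquad Z_{2c}=\frac{1-x_c}{2d}\qquad(c\in[d]).
\end{equation}
If $C$ is odd, the last class has prediction zero and never occurs. The prediction $Z$ determines $(b,s)$, and its first $2d$ entries are at least $1/(4d)$.

\emph{The labels.} For $\theta\in[-1,1]^d$ define $v=v(\theta)\in\R^C$ by $v_{2c-1}=-v_{2c}=\theta_c/(8d)$, with $v_C=0$ if $C$ is odd. Let $\chi(s)=\prod_cs_c$. Under $P_\theta$ the label has distribution $Z+\chi(s)v\in\Delta$, so $r(Z)=\chi(s)v$.

Two predictions with the same $s$ have the same value of $r$. Two predictions with different $s$ are at $\ell_\infty$ distance at least $1/(4d)\ge2\|v\|_\infty$. So the Lipschitz condition holds. Let $\Gamma$ be a path along the edges of $[-1,1]^d$ from $(1,\dots,1)$ to $(-1,\dots,-1)$. For $\theta\in\Gamma$ we have $\|v\|_1\ge(d-1)/(4d)\ge1/8$, and hence $P_\theta\in\cP(C,1/8)$.

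\emph{Terms with two or more residuals.} Give sample $j$ the variables $b^j,s^j,x^j$. Let $G$ be the event that $b^1,\dots,b^m$ are distinct, so that $\Pr(G^c)\le\binom m22^{-D}$. By Eq.~\eqref{eq:cond},
\begin{equation}\label{eq:expand}
\E_{P_\theta}[h\,I(G)]=\sum_{J\ne\emptyset}\E\Big[I(G)\,K_J(\pi)[v,\dots,v]\prod_{j\in J}\chi(s^j)\Big].
\end{equation}
Fix $J$ with $|J|\ge2$, condition on distinct $b^1,\dots,b^m$, and pick $i\in J$. At most $m-2$ indices lie outside $J$. By Lemma~\ref{lem:tree} there is a coordinate $c$ with $u_c(b^i)<u_c(b^l)$ for all $l\notin J$, and the $m$ numbers $u_c(b^l)$ are distinct. Their unique minimizer $j$ therefore belongs to $J$.

For every $l\ne j$ we have $|x^j_c|<|x^l_c|$, and so $\sign(x^l_c-x^j_c)=s^l_c$. Thus flipping $s^j_c$ leaves $\pi$ unchanged. The flip negates the product in Eq.~\eqref{eq:expand}. It also preserves the conditional law of the signs, because $(j,c)$ was chosen without looking at them. So the term of $J$ is zero.

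\emph{Terms with one residual.} What remains of Eq.~\eqref{eq:expand} is linear in $\theta$. It takes opposite values at the two ends of $\Gamma$, so it vanishes at some $\theta\in\Gamma$. Let $P=P_\theta$ for this $\theta$. Then $\E_Ph=\E_P[h\,I(G^c)]$.

\emph{The rare event.} The density of $P$ with respect to $P^0$ is $1+\chi(s)\xi$, where $\xi=\langle v,Y\rangle/\langle Z,Y\rangle$. We have $|\xi|\le1/2$ and $\E_{P^0}[\xi\mid Z]=0$, so $\E_{P^0}[(1+\chi(s)\xi)^2\mid Z]\le5/4$. The event $G$ depends only on the predictions. By Cauchy--Schwarz,
\[
(\E_Ph)^2=\Big(\E_{P^0}\Big[h\,I(G^c)\prod_{j=1}^m\big(1+\chi(s^j)\xi_j\big)\Big]\Big)^2
\le\sigma_P(h)^2\Big(\frac54\Big)^m\binom m22^{-D}\le2^{2m-D}\sigma_P(h)^2 .
\]
The stated values of $D$ come from Lemma~\ref{lem:family}.
\end{proof}

\begin{lemma}\label{lem:tree}
Given a $k$-independent family of size $D$ in $\{\pm1\}^d$, there are points $u(b)\in[\frac14,\frac12]^d$, $b\in\{\pm1\}^D$, with two properties. Distinct strings give points that differ in every coordinate. For any $b$ and any set of at most $k$ other strings, there is a coordinate $c$ such that $u_c(b)<u_c(b')$ for all $b'$ in the set.
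\end{lemma}

\begin{proof}
Let $u_c(b)=\frac38+\frac14\sum_{t=1}^D3^{-t}b_t\tau_{t,c}$. Suppose $b$ and $b'$ first differ at position $t$. Since $3^{-t}>\sum_{t'>t}3^{-t'}$, the difference $u_c(b)-u_c(b')$ is nonzero and has the sign of $b_t\tau_{t,c}$. For the second property, let $T$ be the set of positions at which the other strings first differ from $b$. Then $|T|\le k$, and we choose $c$ with $\tau_{t,c}=-b_t$ for all $t\in T$.
\end{proof}

\begin{lemma}\label{lem:family}
For $d\ge2$ and $k\ge2$, the cube $\{\pm1\}^d$ contains a $k$-independent family of size $\lfloor\frac12e^{d/(k2^k)}\rfloor$ and a $2$-independent family of size $\binom{d-1}{\lfloor d/2\rfloor-1}$.
\end{lemma}

\begin{proof}
Choose $D$ vectors independently and uniformly. There are at most $(2D)^k$ choices of a nonempty $T$ and its signs. Each fails with probability at most $(1-2^{-k})^d<e^{-d/2^k}$. A union bound gives the first claim.

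For the second, take all vectors whose set of $+1$ entries contains coordinate $1$ and has size $\lfloor d/2\rfloor$. These sets are nonempty and proper. Any two intersect, neither contains the other, and their union has fewer than $d$ elements. So all four sign patterns occur.
\end{proof}

For $C=100$ and $m=4$, Theorem~\ref{thm:lower} applies with $D=\binom{49}{24}>6.3\cdot10^{13}$. This gives the number quoted in the introduction.

\subsection{Order Three Can Miss Miscalibration Entirely}

At the order of ESD itself the rare event can be removed, and three classes are enough.

\begin{theorem}\label{thm:three}
For every $C\ge3$ and every rank loss $h$ of order at most three, there is $P\in\cP(C,1/8)$ with $\E_Ph=0$.
\end{theorem}

\begin{proof}
We may assume that the order is three. We use three classes and give the others probability zero. Draw $T$ uniformly from $[0,1/72]$. Obtain $Z$ by applying an independent uniform permutation $\phi$ to the entries of
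\[
\Big(\tfrac16+T,\ \ \tfrac13-2T,\ \ \tfrac12+T\Big),
\]
which we call the low, middle and high entries. Let $r(Z)=\operatorname{sgn}(\phi)\,v$, where $v\in\R^3$ has sum zero and $\|v\|_\infty=1/16$. Then $Z+r(Z)\in\Delta$ and $\|v\|_1\ge1/8$. The ranges of the three entries are at least $1/8$ apart, so predictions with different $\phi$ are at distance at least $2\|v\|_\infty$. Hence $P\in\cP(C,1/8)$.

Condition on $T_1,T_2,T_3$, which are almost surely distinct. For the sample with the largest $T_j$, no entry of another sample lies in the closed interval between its low and middle entries. Swapping these two entries preserves $\pi$ and the uniform law of $\phi_j$, and it negates $\operatorname{sgn}(\phi_j)$. The same holds for the middle and high entries of the sample with the smallest $T_j$.

Every $J$ with $|J|\ge2$ contains one of these two samples, so its term in Eq.~\eqref{eq:cond} has mean zero. Thus $\E_Ph$ is a linear function of $v$ on a two-dimensional space, and we choose $v$ in its kernel.
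\end{proof}

\section{$\ESD_k$: A Matching Rank Loss}

We replace the single sampled threshold of ESD by $k\ge2$ independent predictions $A_1,\dots,A_k\sim\mu$, which we call \emph{anchors}. For $\alpha\in\{2,\dots,k\}^C$ define
\[
B_\alpha=\{z:\ z_c\text{ lies weakly between }A_{1,c}\text{ and }A_{\alpha_c,c}\text{ for all }c\},\qquad w(\alpha)=\prod_{c=1}^C2^{1-\alpha_c}.
\]
One corner of the box $B_\alpha$ is $A_1$, and the opposite corner takes its coordinates from the other anchors. The weights favour the early anchors and satisfy $\sum_\alpha w(\alpha)\le1$. Let
\[
\ESD_k(P)=\sum_\alpha w(\alpha)\,\E\|\nu(B_\alpha)\|_2^2 .
\]
Two further samples give an unbiased estimator:
\[
h_k=\langle R_1,R_2\rangle\prod_{c=1}^C\ \sum_{j=2}^k2^{1-j}\,I\big(Z_{1,c}\text{ and }Z_{2,c}\text{ lie weakly between }A_{1,c}\text{ and }A_{j,c}\big).
\]
Indeed, expanding the product and conditioning on the anchors gives $\E_Ph_k=\ESD_k(P)$. This is a rank loss of order $k+2$. It satisfies $|h_k|\le2$, takes $O(kC)$ operations to evaluate, and does not depend on $\eps$.

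The analysis uses a grid that the loss itself never sees. Let $M=\lceil4C/\eps\rceil$ and $g(z)=(\lfloor Mz_c\rfloor)_{c\in[C]}$. The level sets of $g$ are called \emph{cells}, and a box is \emph{small} if it lies in one cell. For $P\in\cP(C,\eps)$, any two points $z,z'\in\operatorname{supp}\mu$ in the same cell satisfy
\begin{equation}\label{eq:osc}
\|r(z)-r(z')\|_1\le C/M\le\eps/4 .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $C\ge2$, $k\ge2$, $0<\eps\le1/8$ and $n=C/2^{\max\{k-3,0\}}$. For every $P\in\cP(C,\eps)$,
\[
\Sens(h_k,P)\ \ge\ \tfrac12\,\ESD_k(P)\ \ge\ \eps^{90C}\,2^{-2^{n+1}} .
\]
\end{theorem}

\begin{proof}
The first inequality follows from $|h_k|\le2$. Let $H=\{z\in\operatorname{supp}\mu:\|r(z)\|_1\ge\eps/2\}$. Since $\|r\|_1\le2$, we have $\mu(H)\ge\eps/4$. If a small box $B$ has $\mu(B\cap H)>0$, then by Eq.~\eqref{eq:osc} the mean of $r$ over $B$ has $\ell_1$ norm at least $\eps/4$. So every small box satisfies $\|\nu(B)\|_1\ge\frac\eps4\mu(B\cap H)$. By Fubini's theorem and Lemma~\ref{lem:capture} below,
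\[
\sum_\alpha w(\alpha)\,\E\|\nu(B_\alpha)\|_1
\ \ge\ \frac\eps4\int_H\sum_\alpha w(\alpha)\Pr(z\in B_\alpha,\ B_\alpha\text{ is small})\,d\mu(z)
\ \ge\ \frac{\eps^2}{32}\,\eps^{41C}\,2^{-2^n}.
\]
Cauchy--Schwarz, together with $\|\cdot\|_1^2\le C\|\cdot\|_2^2$ and $\sum_\alpha w(\alpha)\le1$, gives
\[
\tfrac12\,\ESD_k(P)\ge\frac{\eps^4}{2048\,C}\,\eps^{82C}\,2^{-2^{n+1}} .
\]
Finally, $\eps^4/(2048\,C)\ge\eps^{5C}$ for $C\ge2$ and $\eps\le1/8$.
\end{proof}

\begin{lemma}\label{lem:capture}
Let $C,k,\eps,n$ be as in Theorem~\ref{thm:upper}, and let $\mu$ be any probability measure on $\Delta$. For all $z$ outside a set of $\mu$-measure at most $\eps/8$,
\[
\sum_\alpha w(\alpha)\Pr(z\in B_\alpha,\ B_\alpha\text{ is small})\ \ge\ \eps^{41C}\,2^{-2^n}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:capture}. Each intermediate anchor halves the number of coordinates in which $z$ is not yet enclosed, at a total cost that is singly exponential in $C$. The last two anchors enclose the remaining coordinates, of which there are at most $n$. Only this last step has a doubly exponential cost.

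The Lipschitz condition is needed only for the rate. Without it, we still have the multiclass counterpart of Theorem~1 of \citet{esd}.

\begin{theorem}\label{thm:zero}
For every $k\ge2$ and every law $P$, we have $\ESD_k(P)=0$ if and only if $P$ is calibrated.
\end{theorem}

\begin{proof}
If $P$ is calibrated then $\nu=0$. For the converse, let $B$ be the box spanned by $A_1$ and $A_2$, so that $\ESD_k(P)\ge2^{-C}\E\|\nu(B)\|_2^2$. Among any $L=2^{2^{C-1}}+1$ points of $\R^C$, one lies in the closed box spanned by two others \citep[Section 1.3]{palvolgyi}; this is trivial if a point is repeated. By exchangeability, for three i.i.d.\ points from any law, the first lies in the box of the other two with probability at least $p=L^{-3}$.

Suppose $P$ is not calibrated. The entries of $r$ sum to zero, so $F=\{z:r_c(z)>\delta\}$ has positive measure for some class $c$ and some $\delta\in(0,1)$. By martingale convergence, there is a half-open dyadic cube $Q$ with $\mu(Q)>0$ and $\mu(Q\setminus F)\le\delta p\,\mu(Q)/4$. If $A_1,A_2\in Q$ then $B\subseteq Q$. Since $r_c(z)\ge\delta-2I(z\notin F)$,
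\[
\E[\nu_c(B)\mid A_1,A_2\in Q]\ \ge\ \delta p\,\mu(Q)-2\mu(Q\setminus F)\ >\ 0 .
\]
Hence $\ESD_k(P)>0$.
\end{proof}

\subsection{The Threshold at Logarithmic Order}

\begin{corollary}\label{cor:threshold}
Fix $0<\eps\le1/8$ and let $C\to\infty$.
\begin{enumerate}
\item[(a)] For each fixed $m\ge4$, we have $\log_2\log_2(1/S_m)=\Theta(C)$. For $m=4$ this quantity lies between $C/2-O(\log C)$ and $C+O(1)$.
\item[(b)] If $m\ge\log_2C-\log_2\log_2C+5$, then $S_m\ge\eps^{91C}$.
\item[(c)] If $m\le\log_2C-3\log_2\log_2C$, then $S_m\le2^{-C^{\Omega(\log C)}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $m\ge4$, Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper} with $k=m-2$ give
\[
\frac D2-m\ \le\ \log_2\frac1{S_m}\ \le\ 90\,C\log_2\frac1\eps+2^{\,1+C/2^{\max\{m-5,0\}}} .
\]
Part (a) follows from the values of $D$ and from $\binom{d-1}{\lfloor d/2\rfloor-1}=\Theta(2^d/\sqrt d)$. In (b) we have $C/2^{m-5}\le\log_2C$, so the last term is at most $2C$. In (c), Theorem~\ref{thm:three} covers $m\le3$. Otherwise $(m-2)2^{m-2}\le C/(4\log_2^2C)$ and $d\ge C/4$, so $D\ge\lfloor\frac12\exp(\log_2^2C)\rfloor$.
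\end{proof}

\section{Ablation of the Assumptions}

\subsection{Does a Larger Batch Help?}

ESD has order three, but it is averaged over all triples in a batch of hundreds. For a loss $h$ of order $m$, let $U_N$ be its average over all ordered $m$-tuples of distinct samples in a batch of size $N$.

\begin{corollary}
In the setting of Theorem~\ref{thm:lower}, for every rank loss $h$ of order $m$ there is $P\in\cP(C,1/8)$ such that $\Sens(U_N,P)\le(4N)^{m/2}\,2^{-D/2}$ for all $N\ge m$. In particular, $\Sens(U_N,P)\ge1$ requires $N\ge2^{D/m-2}$.
\end{corollary}

\begin{proof}
The symmetrization $U_m$ is a rank loss of order $m$ with the same mean as $U_N$. Choose $P$ for it by Theorem~\ref{thm:lower}. The variance formula of \citet{hoeffdingU} states that $\sigma_P(U_N)^2=\sum_{j=1}^m\binom mj^2\binom Nj^{-1}\delta_j$, where the $\delta_j\ge0$ do not depend on $N$. Since $\binom Nj\le\binom Nm\binom mj$, we get $\sigma_P(U_m)^2\le\binom Nm\sigma_P(U_N)^2\le N^m\sigma_P(U_N)^2$.
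\end{proof}

So at fixed order the batch must be doubly exponentially large. A modest batch has to be used through a loss of higher order, as in Corollary~\ref{cor:threshold}(b).

\subsection{Removing the Rank Restriction}

Without the rank restriction, one exponential is both sufficient and necessary. Results of this kind are known \citep{tcal,ghr}. We record a version in our normalization, proved in Appendix~\ref{app:free}, so that the comparison is over the same class of distributions.

\begin{proposition}\label{prop:free}
Let $C\ge4$, $d=\lfloor C/2\rfloor$ and $0<\eps\le1/8$.
\begin{enumerate}
\item[(a)] The binned loss $\langle R_1,R_2\rangle\,I(g(Z_1)=g(Z_2))$ has sensitivity at least $\frac{\eps^2}{4C}(\eps/17)^C$ on all of $\cP(C,\eps)$.
\item[(b)] Every loss of order $m\le2^{d/2}$ has sensitivity at most $\sqrt m\,2^{-d/4}$ at some $P\in\cP(C,1/8)$.
\end{enumerate}
\end{proposition}

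Thus the second exponential in Theorem~\ref{thm:lower} is caused by the form \eqref{eq:rank}. At logarithmic order, $\ESD_k$ is optimal among all losses of that order, up to the constant in the exponent.

\section{Conclusions}

The mechanism behind ESD extends to calibration of the whole probability vector, and for three or more classes the least order at which it does so is four. At every fixed order from four on, its optimal worst-case sensitivity on the class \eqref{eq:class} is doubly exponentially small in the number of classes. The second exponential disappears at order $\log_2C-\Theta(\log\log C)$.

The lower bound concerns losses of the form \eqref{eq:rank}. It does not cover parameter-free losses that use distances between predictions. It is also a worst-case statement about real-valued predictions, and the hard distribution uses about $D$ digits of precision. High precision is necessary: if the predictions take at most $V$ values, the rank loss $\langle R_1,R_2\rangle I(Z_1=Z_2)$ has sensitivity at least $\eps^2/(2CV)$ by Cauchy--Schwarz. We have not optimized constants, and we make no claim about training with $\ESD_k$. The leading constant of $\log_2\log_2(1/S_4)$, which we have placed between $1/2$ and $1$, remains open.

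\appendix

\section{Proof that Small Boxes Capture Most Predictions}\label{app:capture}

\begin{proof}[Proof of Lemma~\ref{lem:capture}]
\emph{Directions.} To break ties, attach an independent uniform mark in $[0,1]$ to every point, and let $\lambda$ be the law of a marked point. For marked points $z$ and $a$, put $\dir_c(z,a)=+1$ if $a_c>z_c$, or if $a_c=z_c$ and $a$ has the larger mark. Otherwise put $\dir_c(z,a)=-1$. Then $\dir(a,z)=-\dir(z,a)$ for almost every pair. If $\dir_c(z,a)=-\dir_c(z,a')$, then $z_c$ lies weakly between $a_c$ and $a'_c$. The inequality in the lemma does not involve the marks, so it suffices to prove it outside a set of $\lambda$-measure at most $\eps/8$.

For nonempty $X\subseteq[C]$, let a subscript $X$ denote restriction to the coordinates in $X$. For $W\subseteq\{\pm1\}^X$ define
\[
q_z(X,W)=\lambda\{a:\ g_X(a)=g_X(z),\ \dir_X(z,a)\in W\}.
\]
We claim that if $W\cup(-W)=\{\pm1\}^X$, then for every value $\gamma$ of $g_X$ and every $\eta>0$,
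\begin{equation}\label{eq:pair}
\lambda\{z:\ g_X(z)=\gamma,\ q_z(X,W)\le\eta\}\le2\eta .
\end{equation}
Call this set $F$. For almost every $(z,a)\in F\times F$, at least one of $\dir_X(z,a)$ and $\dir_X(a,z)$ lies in $W$. Hence $\lambda(F)^2\le2\int_Fq_z(X,W)\,d\lambda(z)\le2\eta\lambda(F)$, which proves the claim.

We apply Eq.~\eqref{eq:pair} to two kinds of set $W$. For $\rho\in\{\pm1\}^X$, let $W_\rho$ consist of the vectors that agree with $\rho$ in at most $|X|/2$ coordinates. A \emph{transversal} is a set that contains exactly one vector from each pair $\{\rho,-\rho\}$. Both kinds satisfy the hypothesis of the claim.

\emph{Counting.} Let $n_j=C/2^j$ for $j\ge0$. Let $N_j$ be the number of triples $(X,\rho,\gamma)$ in which $1\le|X|\le n_j$, $\rho\in\{\pm1\}^X$, and $\gamma$ is a value of $g_X$ on $\Delta$. The number of pairs $(X,\rho)$ is at most
\[
\sum_{i\le n_j}\binom Ci2^i\le2^{jn_j}\big(1+2^{1-j}\big)^C\le\big(e^22^j\big)^{n_j}.
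\]
The entries of $\gamma$ are nonnegative integers with sum at most $M$. So for $|X|=i\le n_j$, the number of values $\gamma$ is at most
\begin{equation}\label{eq:cells}
\binom{M+i}i\le\big(e(1+M/i)\big)^i\le\big(e(1+M/n_j)\big)^{n_j}\le\big(6e\,2^j/\eps\big)^{n_j}.
\end{equation}
Here we used that $(1+M/x)^x$ increases with $x$, and that $M/C\le4/\eps+1$. Since $6e^3\le\eps^{-3}$ and $4^j\le\eps^{-j}$, we obtain $N_j\le\eps^{-(j+4)n_j}$.

\emph{Good points.} Put $\eta_j=\eps^{(2j+7)n_j}$ and $\eta_*=\eps^{7C}2^{-2^{n-1}}$. Call $z$ \emph{good} if both of the following hold.
\begin{enumerate}
\item[(i)] $q_z(X,W_\rho)>\eta_j$ whenever $j\ge0$, $1\le|X|\le n_j$ and $\rho\in\{\pm1\}^X$.
\item[(ii)] $q_z(X,W)>\eta_*$ whenever $1\le|X|\le n$ and $W$ is a transversal of $\{\pm1\}^X$.
\end{enumerate}
In (ii) there are at most $N_0$ pairs $(X,\gamma)$, each with at most $2^{2^{n-1}}$ transversals. By Eq.~\eqref{eq:pair}, the points that are not good have measure at most
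\[
\sum_{j:\,n_j\ge1}2\eta_jN_j+2\eta_*N_0\,2^{2^{n-1}}\ \le\ \sum_{j\ge0}2\eps^{j+3}+2\eps^{3C}\ \le\ 5\eps^3\ \le\ \eps/8 .
\]
Fix a good point $z$ for the rest of the proof.

\emph{The last two anchors.} Let $1\le|X|\le n$. Form a transversal by taking from each pair $\{\rho,-\rho\}$ a vector with the smaller value of $q_z(X,\{\cdot\})$. By (ii), some $\rho$ in it satisfies $q_z(X,\{-\rho\})\ge q_z(X,\{\rho\})\ge2^{-C}\eta_*$. Therefore two independent anchors $A,A'$ satisfy
\begin{equation}\label{eq:last}
g_X(A)=g_X(A')=g_X(z)\quad\text{and}\quad\dir_X(z,A)=-\dir_X(z,A')
\end{equation}
with probability at least $4^{-C}\eta_*^2\ge\eps^{15C}2^{-2^n}$.

If $k=2$, then $n=C$ and we take $X=[C]$. On the event \eqref{eq:last}, the only box $B_\alpha$ is small and contains $z$. Its weight is $2^{-C}\ge\eps^C$, and the lemma follows.

\emph{Halving.} Now let $k\ge3$ and $\ell=k-3$, so that $n=n_\ell$. We reveal the anchors in order and impose the requirements below. A requirement on an empty set of coordinates holds automatically.
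\begin{enumerate}
\item Require $g(A_1)=g(z)$. By (i) with $j=0$, this has probability at least $\eps^{7C}$. Put $\rho=\dir(z,A_1)$ and $X_0=[C]$.
\item For $j=0,\dots,\ell-1$, let $X_{j+1}=\{c\in X_j:\dir_c(z,A_{j+2})=\rho_c\}$. Require $g_{X_j}(A_{j+2})=g_{X_j}(z)$ and $|X_{j+1}|\le|X_j|/2$. If the earlier requirements hold then $|X_j|\le n_j$, so by (i) this has conditional probability at least $\eta_j$.
\item Require Eq.~\eqref{eq:last} for $A_{k-1}$ and $A_k$, with $X=X_\ell$.
\end{enumerate}
Since $\sum_{j\ge0}(2j+7)2^{-j}=18$, all the requirements hold with probability at least
\[
\eps^{7C}\cdot\eps^{18C}\cdot\eps^{15C}\,2^{-2^n}=\eps^{40C}\,2^{-2^n}.
\]

On this event, set $\alpha_c=j+2$ for $c\in X_j\setminus X_{j+1}$ and $j<\ell$. For $c\in X_\ell$, let $\alpha_c$ be the index in $\{k-1,k\}$ with $\dir_c(z,A_{\alpha_c})=-\rho_c$. In every coordinate $c$, the anchors $A_1$ and $A_{\alpha_c}$ lie in opposite directions from $z$ and have the same grid index as $z$. So $B_\alpha$ is small and contains $z$. Moreover,
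\[
\sum_c(\alpha_c-1)\le\sum_{j=0}^{\ell}|X_j|+|X_\ell|\le2C,
\]
so $w(\alpha)\ge4^{-C}\ge\eps^C$. Thus $\sum_\alpha w(\alpha)I(z\in B_\alpha,\ B_\alpha\text{ is small})\ge\eps^C$ on this event. Taking expectations proves the lemma.
\end{proof}

\section{Proof of the Bounds for Unrestricted Losses}\label{app:free}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
(a) The mean of the loss is $\sum_Q\|\nu(Q)\|_2^2$, where $Q$ runs over the cells that meet $\Delta$. By Eq.~\eqref{eq:cells} with $j=0$, there are at most $(17/\eps)^C$ such cells. By Eq.~\eqref{eq:osc}, $\sum_Q\|\nu(Q)\|_1\ge3\eps/4$. Cauchy--Schwarz shows that the mean is at least $\frac{9\eps^2}{16C}(\eps/17)^C$. The loss is bounded by $2$ in absolute value, and (a) follows.

(b) We use the standard random-sign argument \citep{ingster}. Take the predictions of Eq.~\eqref{eq:embed} with every $u_c=3/8$, and let $v=v(1,\dots,1)$. For any function $\chi:\{\pm1\}^d\to\{\pm1\}$, let $P_\chi$ have residual function $\chi(s)v$. As in the proof of Theorem~\ref{thm:lower}, $P_\chi\in\cP(C,1/8)$. Its density is $1+\chi(s)\xi$ with respect to a law $P^0$ that does not depend on $\chi$. Write $\sigma^2=\E_{P^0}h^2$.

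Choose $\chi$ uniformly at random, and let $\Lambda=\E_\chi\prod_{j=1}^{2m}(1+\chi(s^j)\xi_j)$. Let $h$ and $h'$ be the values of the loss on the first and last $m$ of these $2m$ samples. Since $\E_{P^0}[hh']=0$,
\[
\E_\chi\big(\E_{P_\chi}h\big)^2=\E_{P^0}\big[hh'(\Lambda-1)\big]\le\sigma^2\big(\E_{P^0}\Lambda^2-1\big)^{1/2}.
\]
Let $\kappa_s=\E_{P^0}[\xi^2\mid s]\le1/4$, and let $\chi'$ be an independent copy of $\chi$. Then
\[
\E_{P^0}\Lambda^2=\E_{\chi,\chi'}\Big(1+2^{-d}\sum_s\chi(s)\chi'(s)\kappa_s\Big)^{2m}
\le\prod_s\cosh\big(2m2^{-d}\kappa_s\big)\le e^{m^22^{-d}/8}\le1+m^22^{-d},
\]
where the last step uses $m^2\le2^d$. Hence some $\chi$ satisfies $(\E_{P_\chi}h)^2\le m\,2^{-d/2}\sigma^2$.
\end{proof}

\end{document}
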